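# Least-volume cycles in Delaunay complexes and the intrinsic dimension of the support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let finite samples converge in Hausdorff distance to a compact set $S\subset\mathbb R^D$, with no separation, genericity or shape condition. Consider a Lipschitz $p$-cycle of $S$, at almost every point of which $S$ has a $d$-dimensional tangent plane. We prove that it is a limit of Delaunay cycles whose volume is asymptotically at most $\binom dp^{1/2}$ times its own. Weights tending to zero are allowed, and with them this constant is optimal for all $1\le p\le d$. Without weights it is optimal for $p=1,d-1,d$, and otherwise optimal up to a factor $O(\min(p,d-p)^{1/4})$. For an independent sample from an arbitrary law, the constant is $1$ whenever the volume measure of the cycle is absolutely continuous with respect to the law. Finally, for an $\varepsilon$-dense noiseless sample of a smooth closed connected oriented manifold with a known lower bound on the reach, a least-volume Delaunay cycle estimates the manifold and its volume within $O(\varepsilon^2)$.

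## 1 Introduction

### 1.1 Delaunay complexes and support estimation

The method of [1] extracts from the Delaunay complex of a sample one subcomplex for each dimension $p\le D$. It then selects a dimension, partly by testing whether lengths in the complex agree with geodesic distances. That paper leaves open the convergence of the estimate, the case of non-uniform samples, and the case of supports whose dimension is not constant.

One question underlies these problems: *does the Delaunay complex of a raw sample contain faithful copies of the $p$-dimensional objects carried by the support?*

For smooth supports the answer is known at the level of homology [10, 17]. Volume is more delicate. Schwarz's lantern shows that inscribed polyhedra can converge to a surface while their areas diverge. For surfaces in $\mathbb R^3$, restricted Delaunay triangles avoid this phenomenon [3, 16].

From dimension three on, Delaunay complexes contain nearly flat simplices, called slivers, which can be transverse to the support. The restricted complex need not even be a manifold [5, 8]. The reconstruction methods of [2, 4, 6, 8] therefore thin, weight or perturb the sample until such simplices disappear.

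### 1.2 Deformation of cycles and their volume

Three kinds of earlier results compare a cycle with a simplicial approximation of it.

- **Deformation theorems.** Federer and Fleming [14] push any cycle into a cubical grid with a bounded increase of volume, and White [21] does so by averaging over translations. Versions for more general complexes are given in [15, 19]. Their constants depend on the shapes of the cells and blow up on slivers.
- **Stretch factors.** In the plane, every Delaunay graph preserves lengths up to a constant factor [9, 23]. This concerns $p=1$ only.
- **Average distortion.** The closest work is that of Edelsbrunner and Nikitenko [12]. They associate with a $p$-dimensional set the Delaunay cells dual to the Voronoi faces that it meets. For mosaics that fill $\mathbb R^d$ and satisfy a mild regularity condition, the volume is multiplied by $\binom{d/2}{p/2}$ on average over all rigid motions in a growing ball. This does not locate a good cycle near a given one, and it does not cover samples of lower-dimensional sets.

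### 1.3 The proposed approach

We translate the cycle by a small random vector and apply a smoothed nearest-neighbor map. This map is the gradient of a convex function. The expected volume of the image is controlled by averages of the minors of its Hessian. These averages are stable under uniform perturbations of the function, so the shapes of the simplices play no role.

The smoothing is Moreau's regularization, whose cells form Edelsbrunner's mixed complex [11], also used in [12]. The weak continuity of Hessian minors is classical, see [20]. Its use for distance functions is close in spirit to [7].

Section 2 proves a deformation theorem for every finite set, and deduces the bounds for convergent and for random samples. Section 3 proves the optimality statements, by a construction that realizes Pascal's rule. Section 4 gives an estimator of the dimension and of the support in the smooth case. Section 5 gives examples. The appendix shows that no such theorem holds for surfaces with a prescribed Delaunay boundary.

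## 2 Upper bound for the volume of a Delaunay cycle

### 2.1 Introduction

Let $X=\{X_1,\dots,X_N\}\subset\mathbb R^D$ carry real weights $w_i$. The usual Delaunay complex corresponds to $w_i=0$. Put
$$\operatorname{pow}(y)=\min_i\big(|y-X_i|^2-w_i\big),\qquad \varphi(y)=\tfrac12\big(|y|^2-\operatorname{pow}(y)\big).$$
The function $\varphi$ is a maximum of affine functions with gradients $X_i$. We use the following terms.

- The cell $V_i$ is the set where the index $i$ attains the minimum, and $V_\sigma=\bigcap_{X_i\in\sigma}V_i$. The *Delaunay complex* consists of the sets $\sigma\subset X$ with $V_\sigma\neq\emptyset$.
- A *Lipschitz $p$-chain* is a finite sum $T=\sum n_if_i$, with $n_i\in\mathbb Z$ and $f_i$ Lipschitz maps from the standard $p$-simplex to $\mathbb R^D$. Its image is $|T|$. Its volume measure $\mu_T$ is the sum of the images under $f_i$ of the measures $|n_i|Jf_i(s)\,ds$, where $Jf_i$ is the Jacobian. The total mass of $\mu_T$ is $\operatorname{vol}T$.
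- A *Delaunay cycle* is an integer simplicial cycle $Z=\sum n_\sigma\sigma$ of the Delaunay complex, realized by affine maps. Thus $\operatorname{vol}Z=\sum|n_\sigma|\operatorname{vol}\sigma$.
- We write $Z_N\to T$ if $Z_N-T=\partial W_N$, where the Lipschitz chains $W_N$ lie within distance $o(1)$ of $|T|$ and $\operatorname{vol}W_N\to0$.

For a matrix $A$, we denote by $\Lambda^pA$ the matrix of its $p\times p$ minors, acting on $p$-vectors. It is positive semidefinite when $A$ is. The orthogonal projection on the direction of an affine plane or simplex $V$ is $P_V$.

### 2.2 Theoretical study

Two lemmas on convex functions are needed. Let $B$ be the open unit ball of $\mathbb R^D$.

**Lemma 1.** *Let $\psi_0,\psi_1$ be convex on $B$, with Lipschitz gradients of norm at most $L$. Then*
$$\int_B\det(I+D^2\psi_0)\le(1+L)^D\operatorname{vol}B.\tag{1}$$
*For $q\in C_c^2(B)$ and $1\le p\le D$,*
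$$\Big\|\int q\,\big(\Lambda^pD^2\psi_1-\Lambda^pD^2\psi_0\big)\Big\|\le C(D,L)\,\|D^2q\|_\infty\,\|\psi_1-\psi_0\|_\infty.\tag{2}$$

*Proof.* The map $y\mapsto y+\nabla\psi_0(y)$ is injective by convexity, and its image lies in $(1+L)B$. The area formula gives (1).

For (2), mollification reduces us to smooth functions. Put $u=\psi_1-\psi_0$ and $\psi_s=\psi_0+su$. Fix sets $I,J$ of $p$ indices. Let $m_s$ be the determinant of $(\partial_i\partial_j\psi_s)_{i\in I,j\in J}$, and let $c_{ij}$ be its cofactors. This matrix and its transpose are both Jacobian matrices. Piola's identity therefore gives $\sum_j\partial_jc_{ij}=0$ and $\sum_i\partial_ic_{ij}=0$. Two integrations by parts yield
$$\frac d{ds}\int q\,m_s=\int q\sum c_{ij}\,\partial_i\partial_ju=\int u\sum c_{ij}\,\partial_i\partial_jq.$$
The entries of a positive semidefinite matrix are bounded by its trace, so
$$|c_{ij}|\le\operatorname{tr}\Lambda^{p-1}D^2\psi_s\le\det(I+D^2\psi_s).$$
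Apply (1) and integrate over $s\in[0,1]$. ∎

Call the weights *generic* if every Delaunay simplex is affinely independent. Put $R=\max|X_i|$.

**Lemma 2.** *Almost every sufficiently small change of the weights makes them generic and adds no Delaunay simplex. For generic weights and $t>0$, there is a convex function $\varphi_t$, with Lipschitz gradient $G$, such that:*

- *$|\varphi_t-\varphi|\le tR^2/2$;*
- *the sets $V_\sigma+t\operatorname{conv}\sigma$ cover $\mathbb R^D$, and $G(y'+tb)=b$ for $y'\in V_\sigma$ and $b\in\operatorname{conv}\sigma$;*
- *in the interior of such a set, $D^2\varphi_t=P_\sigma/t$.*

*Proof.* The condition $V_\sigma=\emptyset$ is the infeasibility of a linear system whose right-hand side depends on the weights. By Farkas' lemma it is an open condition. If $\sigma$ is affinely dependent, then $V_\sigma\ne\emptyset$ confines the weights to a hyperplane. This proves the first claim.

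Put $\varphi_t(y)=\min_{y'}\{\varphi(y')+|y-y'|^2/2t\}$. This function is convex. Its gradient is $1/t$-Lipschitz and equals $(y-y')/t$, where the minimizer $y'$ is characterized by
$$(y-y')/t\in\partial\varphi(y')=\operatorname{conv}\{X_i:y'\in V_i\}.$$
This is the second item. The first holds because $\varphi$ is $R$-Lipschitz. The third holds because $V_\sigma$ is orthogonal to $\sigma$. ∎

**Hypotheses and notation.**

- A scale $\delta>0$ is fixed, with $|w_i|\le\delta^2$ for all $i$.
- The local scale is $r(x)=\max\{\delta,\operatorname{dist}(x,X)/2\}$.
- For $0\le d\le D$, the distance of the sample from being $d$-dimensional at $x$ is
$$\beta_d(x)=\min\Big\{1,\ \inf_V\ \sup_{|y-x|\le\delta}\frac{|\operatorname{pow}(y)-\operatorname{dist}(y,V)^2|}{\delta^2}\Big\},$$
where $V$ ranges over the affine $d$-planes through $x$.

**Theorem 1.** *There is a constant $C$, depending only on $D$, with the following property. For every finite weighted set as above, every Lipschitz $p$-cycle $T$ with $1\le p\le D$, and every $\eta\in(0,1]$, there are a Delaunay cycle $Z$ and a Lipschitz chain $W$ such that $Z-T=\partial W$,*
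$$\operatorname{vol}Z\le\int\min_{0\le d\le D}\Big\{\binom dp^{1/2}+C\beta_d(x)\Big\}\,d\mu_T(x)+\eta\operatorname{vol}T,$$
$$\operatorname{vol}W\le\frac C\eta\int r\,d\mu_T.$$
*Both chains lie in the union of the balls $B(x,7r(x))$, $x\in|T|$.*

*Proof.* Make the weights generic, keeping them in $[-\delta^2,\delta^2]$, and take $t$ with $tR\le\delta$. Below, $o(1)$ refers to the change of weights and $t$ both tending to zero, and is uniform in $x$. Put $A=D^2\varphi_t$. Let $v$ be a random vector with a fixed smooth density $\rho$, compactly supported in $B$. Define
$$F(x)=G\big(x+r(x)v\big).$$

*Step 1: the image lies in the $p$-skeleton.* Let $Y$ be the closed set of points belonging to at least $p+2$ cells. It is contained in finitely many affine planes of dimension $D-p-1$, and is empty if $p=D$. The vectors $(y-x)/r(x)$, with $y\in Y$ and $x\in|T|$, lie in a countable union of Lipschitz images of $(D-1)$-dimensional sets. They therefore form a null set.

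So the compact set $\{x+r(x)v:x\in|T|\}$ almost surely misses $Y$. Let $\mathcal E$ be the event that its distance to $Y$ exceeds $tR$. Then $\mathbb P(\mathcal E)\to1$ as $t\to0$. On $\mathcal E$, Lemma 2 shows that each $F(x)$, $x\in|T|$, lies in a Delaunay simplex $\sigma$ of dimension at most $p$.

For every $v$, the simplex $\sigma$ given by Lemma 2 has a point $y'\in V_\sigma$ within $2r(x)$ of $x$. There $\operatorname{pow}(y')\le17r(x)^2$. The vertices of $\sigma$ are thus within $\sqrt{18}\,r(x)$ of $y'$, and within $7r(x)$ of $x$.

*Step 2: a bound valid at every point.* Fix $x$ and write $r=r(x)$. The convex function
$$\psi(v)=r^{-2}\big(\varphi_t(x+rv)-|x|^2/2-r\,x\cdot v\big)$$
has Hessian $A(x+rv)$, and $|\nabla\psi|\le7$ on $B$ by Step 1. Hence (1) gives
$$\mathbb E\det\big(I+A(x+rv)\big)\le C.\tag{3}$$

By Rademacher's and Fubini's theorems, the chain rule applies along $T$ for almost every parameter and almost every $v$. The derivative of $F$ along $T$ is $A(I+v\otimes\ell)$, where $\ell$ is the derivative of $r$ along $T$, and $|\ell|\le1/2$.

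Consider the homotopy $H(x,s)=(1-s)x+sF(x)$. Its derivative along $T$ is $(I+A)$ times a matrix of norm at most $3$, because $(I+A)^{-1}$ and $(I+A)^{-1}A$ have norm at most $1$. Its $p$-dimensional Jacobian is therefore at most $3^p\det(I+A)$. Also $|\partial_sH|\le7r$. By (3), the expected Jacobian of $F$ along $T$ is at most $C$, and the chain $W_0$ swept out by $H$ satisfies
$$\mathbb E\operatorname{vol}W_0\le C\int r\,d\mu_T.\tag{4}$$

*Step 3: the sharp bound.* Suppose that $\beta_d(x)<1$. Then $\operatorname{dist}(x,X)^2<2\delta^2$, so $r=\delta$ near $x$ and $\ell=0$. For a nearly optimal plane $V$, the definition of $\beta_d$ gives
$$\big|\psi(v)-\tfrac12|P_Vv|^2\big|\le\beta_d(x)+o(1)\quad\text{on }B.$$
By (2) with $q=\rho$, the matrix $Q=\mathbb E\,\Lambda^pA(x+\delta v)$ satisfies
$$\|Q-\Lambda^pP_V\|\le C\beta_d(x)+o(1).$$

Let $\xi$ be the unit tangent $p$-vector of $T$ at the parameter considered. Every positive semidefinite matrix $M$ satisfies $|M\xi|^2\le(\operatorname{tr}M)\langle M\xi,\xi\rangle$. Moreover $\Lambda^pP_V$ is an orthogonal projection of rank $\binom dp$. The Cauchy–Schwarz inequality now gives
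$$\mathbb E\,|\Lambda^pA\,\xi|\le(\operatorname{tr}Q)^{1/2}\langle Q\xi,\xi\rangle^{1/2}\le\binom dp^{1/2}+C\beta_d(x)+o(1).$$
When $\beta_d(x)=1$, Step 2 gives the same bound on the expected Jacobian, after enlarging $C$. If $\mathcal I$ denotes the first integral in the statement, we obtain
$$\mathbb E\operatorname{vol}(F_\#T)\le\mathcal I+o(1)\operatorname{vol}T.\tag{5}$$

*Step 4: choice of $v$.* If $\operatorname{vol}T=0$, almost every $v\in\mathcal E$ will do. Otherwise consider
$$\operatorname{vol}(F_\#T)+\frac{\eta\operatorname{vol}T}{2}\cdot\frac{\operatorname{vol}W_0}{C\int r\,d\mu_T}.$$
By (4), (5) and Step 1, this nonnegative variable is at most $\mathcal I+\eta\operatorname{vol}T$ for some $v\in\mathcal E$, once the change of weights and then $t$ are small enough. Since $\mathcal I\le C\operatorname{vol}T$, this gives both bounds, for $F_\#T$ and $W_0$.

In the $p$-dimensional complex formed by the simplices of Step 1, the cycle $F_\#T$ is homologous to a simplicial cycle $Z$. The coefficient of $\sigma$ in $Z$ is the degree of $F_\#T$ over $\sigma$. The area formula thus gives $\operatorname{vol}Z\le\operatorname{vol}(F_\#T)$. A Lipschitz homology between these two cycles lies in a $p$-dimensional set, so its $(p+1)$-volume is zero. Adding it to $W_0$ gives $W$. ∎

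We say that $S$ has a *tangent plane* $V$ at $x\in S$ if
$$\sup_{|y-x|\le\delta}|\operatorname{dist}(y,S)-\operatorname{dist}(y,V)|=o(\delta)\quad\text{as }\delta\to0.$$
We then put $d(x)=\dim V$.

**Corollary 1.** *Let finite sets $X^{(N)}$ converge in Hausdorff distance to a compact set $S$, with weights tending uniformly to zero. Let $T$ be a Lipschitz $p$-cycle in $S$, $p\ge1$, such that $S$ has a tangent plane $\mu_T$-almost everywhere. Then there are Delaunay cycles $Z_N\to T$ with*
$$\limsup_N\operatorname{vol}Z_N\le\int\binom{d(x)}p^{1/2}d\mu_T(x).$$

*Proof.* Choose positive numbers $\varepsilon_N\to0$ bounding the Hausdorff distance and all $|w_i|^{1/2}$. Take $\delta=\varepsilon_N^{1/2}$. For $x\in S$ and $N$ large, $r(x)=\delta$, and
$$|\operatorname{pow}(y)-\operatorname{dist}(y,S)^2|\le2\varepsilon_N\delta+2\varepsilon_N^2=o(\delta^2)\quad\text{on }B(x,\delta).$$
Hence $\beta_{d(x)}(x)\to0$ almost everywhere. Apply Theorem 1 with $\eta=\delta^{1/2}$, and use dominated convergence. ∎

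For random samples the support may be arbitrary.

**Corollary 2.** *Let $X_1,\dots,X_N$ be independent, with any law $\mu$ on $\mathbb R^D$, and with zero weights. Let $T$ be a Lipschitz $p$-cycle in the support of $\mu$, with $p\ge1$ and $\mu_T\ll\mu$. Fix $\eta>0$. With probability tending to one, there is a Delaunay cycle $Z$ such that*
$$\operatorname{vol}Z\le\operatorname{vol}T+\eta,$$
*and $Z-T$ bounds a chain of volume at most $\eta$ lying within distance $\eta$ of $|T|$.*

*Proof.* By the area formula, $\mu_T$ is a $p$-rectifiable measure. So for $\mu_T$-almost every $x$, the measures $h^{-p}\mu_T(x+h\,\cdot)$ converge vaguely, as $h\to0$, to a positive multiple of Lebesgue measure on a $p$-plane [18, §11].

Almost every such $x$ is also a Lebesgue point of $d\mu_T/d\mu$ with respect to $\mu$, with a finite positive value. The same convergence then holds for $\mu$, with some multiple $m(x)>0$. Let $V$ be the translate of the limit plane through $x$.

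Take $\delta=LN^{-1/p}$ and fix $s\in(0,1)$. The expected number of sample points in $B(x,3\delta)$ at distance more than $s\delta$ from $V$ tends to zero. By a finite covering, the probability that some point of $V\cap B(x,\delta)$ is farther than $s\delta$ from the sample has upper limit at most $C_s\exp(-c\,m(x)s^pL^p)$. If neither defect occurs, then $\beta_p(x)\le3s$.

Since $\beta_p\le1$, it follows that
$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \mathbb E\int\beta_p\,d\mu_T=0.$$
For fixed $L$, we also have $\sup_{|T|}r\to0$ almost surely, because $|T|$ is a compact subset of the support. Theorem 1 and Markov's inequality complete the proof. ∎

## 3 Optimality of the constant

### 3.1 Periodic meshes

A *periodic mesh* of $\mathbb R^d$ is a locally finite triangulation $K$ whose $d$-simplices are the domains of linearity of a convex function $u$. We require $u-|x|^2/2$ to be periodic under a full lattice contained in $\mathbb Q^d$. Then $K$ is the Delaunay complex of its vertices for the bounded weights $|x|^2-2u(x)$.

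A *calibration* of $K$ is a periodic real $p$-cocycle $\alpha$ with $|\alpha(\sigma)|\le\operatorname{vol}\sigma$ for every $p$-simplex. We identify it with its Whitney form [22]. This form is closed and constant on each simplex, and its restriction to each $p$-simplex has norm at most $1$. By the de Rham theorem on the torus,
$$\alpha=a+d\gamma,$$
with $a$ constant and $\gamma$ periodic and piecewise polynomial. We call $a$ the *mean* of $\alpha$.

Rational orthogonal matrices are dense in $O(d)$. The set of limits of means is therefore invariant under $O(d)$, both for general meshes and for meshes with zero weights.

**Lemma 3.** *For $0\le p\le d$, every simple constant $p$-form of norm $\binom dp^{1/2}$ is a limit of means of calibrations.*

*Proof.* For $p=0$ or $p=d$, the form itself calibrates any mesh. We use induction on $d$, and assume $1\le p\le d-1$. Points of $\mathbb R^d$ are written $(x,z)\in\mathbb R^{d-1}\times\mathbb R$, and $z$ is called the height.

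Put $b=dx_1\wedge\dots\wedge dx_{p-1}$. Choose meshes $(K_1,u_1)$ and $(K_2,u_2)$ of $\mathbb R^{d-1}$, with calibrations $\alpha_1,\alpha_2$ whose means $a_1,a_2$ are close to
$$\binom{d-1}p^{1/2}b\wedge dx_p\qquad\text{and}\qquad\binom{d-1}{p-1}^{1/2}b.$$
By Pascal's rule, $a_1+a_2\wedge dz$ is close to a simple form of norm $\binom dp^{1/2}$. It is therefore enough to show that $a_1+a_2\wedge dz$ is a limit of means.

The mesh will consist of horizontal copies of $K_1$, separated by long columns built over $K_2$.

*Step 1: the columns.* Choose a common period lattice for which no simplex of $K_2$ has two equivalent vertices. Number the classes of vertices of $K_2$ from $1$ to $n$. Fix a small $\eta>0$, and then a large integer $M$.

Above each vertex of class $i$, place the points that divide $[\eta,1-\eta]$ into $M^i$ equal intervals, endpoints included. Call these heights *grid $i$*, and let $h_i$ be their spacing. Lift each point $(x,z)$ to the value $u_2(x)+\kappa z^2$, and take the lower convex hull.

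A supporting affine function with vertical slope $2\kappa s$ can touch a column only at the points whose height is nearest to $s$. After minimizing in each column, the horizontal lifts differ from $u_2$ by a common constant plus at most $\kappa$. For small $\kappa$ they still induce $K_2$. Thus each cell has the following description:

> its vertices lie above the vertices of one simplex $\tau$ of $K_2$, at grid heights nearest to one number $s\in[\eta,1-\eta]$.

*Step 2: the layers.* Add the vertices of $K_1$ at heights $0$ and $1$, lifted to $u_1$ plus a large constant. There are finitely many column cells modulo the lattice, so a large enough constant leaves them unchanged. We obtain a subdivision of $\mathbb R^{d-1}\times[0,1]$ which induces $K_1$ on both boundary planes.

Pass to a sublattice for which no cell has two equivalent vertices. A small generic periodic change of the lifts of the column points refines the subdivision to a triangulation. A still smaller periodic change of their heights preserves this triangulation and the convexity of the lifted function $U$. We choose it so that no edge with an endpoint in a column is horizontal.

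Extend $U$ periodically in $z$, and let $q$ be the piecewise linear interpolation of $z^2/2$ at the integers. For a large integer $L$, put
$$u(x,z)=U(x,z/L)+L^2q(z/L).$$
The jumps of $\partial_zU$ across the layers are bounded, so the kinks of the second term make $u$ convex. Also $u-(|x|^2+z^2)/2$ is periodic. Thus $u$ defines a periodic mesh $K_L$. Its only horizontal $p$-simplices are those of the copies of $K_1$.

*Step 3: the horizontal slices.* Let $\chi$ be the indicator function of the heights in $[\eta,1-\eta]$ that are at distance at least $\eta h_i$ from grid $i$ for every $i$. Extend it with period $1$. Its mean is at least $1-2(n+1)\eta$.

Let $\sigma$ be a $p$-simplex meeting a height at which $\chi=1$, before the stretching by $L$. We claim that $\alpha_2$ has norm at most $1+\eta$ on the horizontal slices of $\sigma$. This simplex comes from a column cell, described by some $\tau$ and $s$.

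If $\sigma$ has a vertical edge, it projects onto a $(p-1)$-face of $\tau$. Its slices project into this face, and the claim holds.

Otherwise its vertices are $(x_j,z_j)$, $0\le j\le p$, where the $x_j$ are distinct vertices of $\tau$. Number them so that $x_p$ has the coarsest grid, of spacing $h$. Before the change of heights, $|z_j-s|\le h/M$ for $j<p$, while $\sigma$ reaches a height at distance at least $\eta h/2$ from $z_p$. Hence $|z_p-z_0|\ge\eta h/4$ for large $M$. The direction of the slices is spanned by the vectors
$$x_j-x_0-\frac{z_j-z_0}{z_p-z_0}\,(x_p-x_0),\qquad1\le j\le p-1.$$
The fractions are at most $8/(\eta M)$ in absolute value. So this direction is arbitrarily close to that of the face $[x_0,\dots,x_{p-1}]$ when $M$ is large and the change of heights is small. The form $\alpha_2$ is constant on $\tau$ and has norm at most $1$ on this face. This proves the claim.

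*Step 4: the calibration.* Pull $\alpha_1$ and $\alpha_2$ back to $\mathbb R^d$, and put
$$\omega=\alpha_1+\chi(z/L)\,\alpha_2\wedge dz.$$
This piecewise constant form has compatible tangential restrictions. By Stokes' formula, its integrals define a cocycle of $K_L$.

On a horizontal simplex, $|\int_\sigma\omega|\le\operatorname{vol}\sigma$. On any other simplex, $\int_\sigma\alpha_1$ does not depend on $L$, whereas $\operatorname{vol}\sigma$ tends to infinity with $L$. By Step 3 and integration over the slices, the second term of $\omega$ contributes at most $(1+\eta)\operatorname{vol}\sigma$.

There are finitely many simplices modulo the periods, so $\omega/(1+2\eta)$ defines a calibration for large $L$. Its mean tends to $a_1+a_2\wedge dz$ as $\eta\to0$. ∎

For zero weights, define
$$c(d,p)=\max\sum_I|\xi_I|,$$
where the maximum is over the unit simple $p$-vectors $\xi=\sum_I\xi_Ie_I$ of $\mathbb R^d$.

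**Lemma 4.** *For $1\le p\le d$, every form $a=\sum_{|I|=p}\pm\,dx_I$ is a limit of means of calibrations of meshes with zero weights.*

*Proof.* Take the rectangular lattice with sides $\ell_i=M^{2^i}$. The $p$-vector of a simplex spanned by vertices of one box is
$$\frac1{p!}\sum_In_I\Big(\prod_{i\in I}\ell_i\Big)e_I,$$
with integers $|n_I|\le p!$. The products are distinct powers of $M$, so one term dominates unless all of them vanish. Hence $|\int_\sigma a|\le(1+O(1/M))\operatorname{vol}\sigma$.

Move the points slightly, generically and periodically for a sufficiently sparse sublattice. The Delaunay complex becomes a triangulation, and each of its simplices comes from vertices of one box. Assign to each $p$-simplex the integral of $a$ over its position before the motion. This is a cocycle of mean $a$. It vanishes on the simplices that were degenerate, and the other volumes have changed by factors arbitrarily close to $1$. Division by $1+O(1/M)$ makes it a calibration. ∎

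### 3.2 The lower bound

Write $\operatorname{mass}T$ for the mass of the current defined by $T$. It equals $\operatorname{vol}T$ when no parts of $T$ cancel, for example when $T$ is an embedded oriented submanifold.

**Theorem 2.** *Let $1\le p\le d$, let $T$ be a Lipschitz $p$-cycle in the interior of $S=[0,1]^d$, and let $\eta>0$. There are finite sets converging to $S$, with weights tending uniformly to zero, such that all Delaunay cycles $Z_N\to T$ satisfy*
$$\liminf_N\operatorname{vol}Z_N\ge\Big(\binom dp^{1/2}-\eta\Big)\operatorname{mass}T.$$
*With zero weights, the same holds with $c(d,p)$ in place of $\binom dp^{1/2}$.*

*Proof.* Let $c$ be the relevant constant, and assume $\operatorname{mass}T>0$. By Lemmas 3 and 4 and rotation, every unit simple $p$-vector $\xi$ admits calibrations whose means $a$ have bounded norm, with $a(\xi)$ arbitrarily close to $c$.

The Lebesgue–Besicovitch differentiation and covering theorems give finitely many disjoint closed balls $B_j$ in the interior of $S$ that carry almost all the mass of $T$, and on each of which the orientation of $T$ is nearly constant in mean. We can therefore choose meshes $K_j$, calibrations $\alpha_j=a_j+d\gamma_j$, and smooth functions $0\le\chi_j\le1$ supported in the interior of $B_j$, with
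$$\sum_j\int_T\chi_ja_j\ge(c-\eta)\operatorname{mass}T.$$

For $h\to0$, take the vertices of $hK_j$ in $B_j$, with their weights multiplied by $h^2$. Complete them with a grid of spacing $h$ in the rest of $S$.

The dual faces of the simplices of $hK_j$ lie within $O(h)$ of these simplices, and the power there is $O(h^2)$. So for small $h$, the Delaunay complex coincides with $hK_j$ near the support of $\chi_j$. For every Delaunay cycle $Z$, Stokes' formula gives
$$\operatorname{vol}Z\ge\sum_j\int_Z\chi_j\,\alpha_j(\cdot/h)=\sum_j\int_Z\chi_ja_j-h\sum_j\int_Zd\chi_j\wedge\gamma_j(\cdot/h).$$
The last term is $O(h\operatorname{vol}Z)$. If $Z_N\to T$, then $\int_{Z_N}\chi_ja_j\to\int_T\chi_ja_j$, and the result follows. ∎

For $p=1,d-1,d$, all $p$-vectors are simple, so $c(d,p)=\binom dp^{1/2}$. For $1\le p<d$, averaging $\sum_I|\xi_I|$ over rotations with [12, Lemma 2.1], and then applying Stirling's formula, gives
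$$c(d,p)\ge\binom{d/2}{p/2}\ge c_0\,\min(p,d-p)^{-1/4}\binom dp^{1/2},$$
where $c_0>0$ is an absolute constant.

## 4 Choice of the dimension and of the cycle

The cycle of Theorem 1 depends on $T$. For a smooth support, minimizing the volume selects a cycle from the data.

Let $S\subset\mathbb R^D$ be a smooth compact connected oriented manifold without boundary, of dimension $d\ge1$. Fix $r_0>0$ at most half its reach. Let $X\subset S$ have zero weights, and suppose that every point of $S$ is within $\varepsilon$ of $X$. The estimator is defined in three steps.

1. Form the alpha complex $\mathcal A$ of the simplices $\sigma$ such that $V_\sigma$ has a point at distance less than $r_0$ from $X$.
2. Let $\hat d$ be the largest degree in which $\mathcal A$ has nonzero integer homology.
3. Let $\hat Z$ be a cycle of least volume representing a generator of $H_{\hat d}(\mathcal A)$.

Write $\pi$ for the nearest-point projection on $S$, and $\theta(y)$ for the oriented unit tangent $d$-vector at $\pi(y)$. For a $d$-cycle $Z$ near $S$ with oriented unit tangent $\xi$, put
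$$E(Z)=\int_Z|\xi-\theta|^2,$$
where the integral is taken with respect to volume.

**Theorem 3.** *There is a constant $C=C(S,r_0)$ such that, for every such sample with $\varepsilon\le1/C$, we have $\hat d=d$ and, for a suitable sign of $\hat Z$,*
$$d_H(|\hat Z|,S)\le C\varepsilon^2,\qquad|\operatorname{vol}\hat Z-\operatorname{vol}S|\le C\varepsilon^2,\qquad E(\hat Z)\le C\varepsilon^2.$$

*Proof.* We use three published facts.

- The complex $\mathcal A$ has the homology of the union of the balls $B(X_i,r_0)$, by the nerve theorem [10].
- This union deformation retracts to $S$ if $X$ is $r_0/2$-dense and $r_0<\sqrt{3/5}\,\operatorname{reach}S$ [17, Proposition 3.1].
- For $b,b'\in S$, the distance from $b'$ to the tangent plane at $b$ is at most $|b-b'|^2/(2\operatorname{reach}S)$ [13, Theorem 4.18].

The first two give $\hat d=d$ and $H_d(\mathcal A)\cong\mathbb Z$. The third gives, for $\operatorname{dist}(y,S)\le r_0$ and $b\in S$,
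$$\tfrac12|b-\pi(y)|^2\le|y-b|^2-|y-\pi(y)|^2\le\tfrac32|b-\pi(y)|^2.\tag{6}$$
So the sample points nearest to $y$ are within $2\varepsilon$ of $\pi(y)$. The simplices of $\mathcal A$ have diameter at most $4\varepsilon$, and hence lie within $C\varepsilon^2$ of $S$.

At this distance, the pull-back by $\pi$ of the volume form of $S$ is $(1+O(\varepsilon^2))\langle\cdot,\theta\rangle$. Let $Z$ be a Lipschitz cycle carried by these simplices, whose projection has degree one. It projects onto $S$, so $d_H(|Z|,S)\le C\varepsilon^2$. Integrating the pull-back over $Z$ gives
$$\operatorname{vol}Z-\operatorname{vol}S=\tfrac12E(Z)+O(\varepsilon^2\operatorname{vol}Z).\tag{7}$$

It now suffices to construct one simplicial cycle of degree one with volume at most $\operatorname{vol}S+C\varepsilon^2$. Its existence shows that $\pi$ induces an isomorphism on $H_d$, and (7) applied to $\hat Z$ then gives the theorem.

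Fix $\delta<r_0/2$, independent of $\varepsilon$ and small enough that $|\theta(x+v)-\theta(x)|\le1/2$ for $x\in S$ and $|v|\le\delta$. Let $v$ have a smooth density supported in $\delta B$. With the notation of Lemma 2, put $F(x)=G(x+v)$.

As in Step 1 of Theorem 1, take the change of weights and then $t$ small enough. With probability at least $1/2$, the set $S+v$ meets only the sets $V_\sigma+t\operatorname{conv}\sigma$ with $\dim\sigma\le d$. These simplices belong to $\mathcal A$, by compactness and because $\delta+\varepsilon<r_0$. The map $\pi\circ F$ is close to the identity, so it has degree one.

Put $y=x+v$ and $Q(y)=\Lambda^dD^2\varphi_t(y)$. On the event above, for almost every $x$, either $Q(y)=0$ or $Q(y)=t^{-d}\,\xi\otimes\xi$, where $\xi$ is the unit $d$-vector of a simplex. The orientation induced by $F$ satisfies $\langle\xi,\theta(x)\rangle\ge0$. Hence $\langle\xi,\theta(y)\rangle\ge-1/2$, and
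$$|\xi-\theta(y)|^2\le4\big(1-\langle\xi,\theta(y)\rangle^2\big).$$
The Jacobian of $F$ is at most $t^{-d}$, and $|\theta(F(x))-\theta(y)|\le C\varepsilon$. Therefore
$$E(F_\#S)\le8\int_S\big(\operatorname{tr}Q-\langle Q\theta,\theta\rangle\big)(x+v)\,dx+C\varepsilon^2\operatorname{vol}(F_\#S).\tag{8}$$

The integral in (8) is nonnegative for almost every $v$. Its expectation is
$$\int g\,\big(\operatorname{tr}Q-\langle Q\theta,\theta\rangle\big),$$
where $g$ is a fixed smooth function supported within $\delta$ of $S$.

This expression vanishes if $\varphi_t$ is replaced by the convex function $\varphi_S=(|y|^2-\operatorname{dist}(y,S)^2)/2$. Indeed $\nabla\varphi_S=\pi$, so $\Lambda^dD^2\varphi_S$ is a multiple of $\theta\otimes\theta$. By (6), $|\varphi_t-\varphi_S|\le\varepsilon^2$ near the support of $g$. A partition of unity and (2) bound the expectation by $C\varepsilon^2$.

So the integral in (8) is at most $C\varepsilon^2$ for some $v$ in the event above. Then (7) and (8) give $\operatorname{vol}(F_\#S)\le\operatorname{vol}S+C\varepsilon^2$. Passing to a simplicial cycle, as in Step 4 of Theorem 1, does not increase the volume. ∎

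Suppose that the sample is independent, with a density bounded above and away from zero. Standard covering and binomial estimates allow $\varepsilon=(C\ln N/N)^{1/d}$, and show that every ball of radius $4\varepsilon$ contains $O(\ln N)$ points, with probability tending to one. The three errors are then $O((\ln N/N)^{2/d})$. Moreover $\hat Z$ lies in the Delaunay complex restricted by $k$ nearest neighbors, as in [1], with $k=C'\ln N$ and $C'$ large enough.

## 5 Some examples

**Nonsmooth manifolds.** Let $S$ be an oriented manifold that is locally a Lipschitz graph, and let $T$ be a Lipschitz cycle covering it once. By Rademacher's theorem, $S$ has tangent planes almost everywhere. By Corollary 1 and the lower semicontinuity of mass, every sequence of samples converging to $S$ carries Delaunay cycles that converge to $T$ together with their volumes. The reach may be zero, and the noise may be much larger than the spacing of the points.

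**Mixed dimensions.** Let $\mu$ be a mixture of the uniform laws on a circle, on a sphere, and on a solid cube containing both. By Corollary 2, the same Delaunay complex contains a 1-cycle approaching the circle and a 2-cycle approaching the sphere, with asymptotically the correct length and area. The proportion of points drawn from the cube may be any fixed number less than one.

**Surfaces in a four-dimensional support.** On a closed smooth four-dimensional manifold, every 2-cycle is a limit of Delaunay cycles with asymptotically at most $\sqrt6$ times its area. This holds for every sequence of samples converging to the manifold, and in every ambient dimension.

## 6 Conclusions and perspectives

Slivers do not prevent a Delaunay complex from representing cycles with controlled volume. Where the support has tangent planes, the loss depends only on the dimensions of the cycle and of the support. It disappears when these two dimensions agree.

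Two points are not settled here.

- For zero weights and $2\le p\le d-2$, the best constant is only shown to lie between $c(d,p)$ and $\binom dp^{1/2}$. It would be interesting to know whether rectangular grids are the worst case.
- The estimator $\hat Z$ is a cycle of the right dimension, degree, position and volume. We do not prove that it is a manifold.

## A Discussion of prescribed boundaries

One might hope that a loop of Delaunay edges always bounds a Delaunay surface of controlled area. This is false.

**Proposition.** *For every $A>0$, some finite subset of $\mathbb R^3$ with zero weights has a Delaunay loop of length at most $3$ that bounds no integer Delaunay 2-chain of area less than $A$.*

*Proof.* Take $n$ large and put $\lambda=\cos^2(\pi/n)$. Let $J$ be the largest even integer with $\lambda^J\ge1/2$, so that $J$ has order $n^2$. For $0\le j\le J$, let ring $j$ consist of the $n$ planar points with radius $\lambda^j$ and angles $(2k+j)\pi/n$. Each ring lies in the interior of the polygon spanned by the preceding one.

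Put $u=\kappa^{j+1}$ on ring $j$, with $\kappa>0$ small. The sample consists of $0$ and the points
$$X(y)=\frac{1+u(y)}{1+|y|^2}\,(y,1).$$
The cell of $0$ is defined by the inequalities $2z\cdot(y,1)\le1+u(y)$. So $\{0,X(y),X(y')\}$ is Delaunay exactly when some affine function is at most $u$ on all the rings and equals $u$ at $y$ and $y'$.

This cannot happen if $y$ is in ring $j$ and $y'$ is in a ring of index at least $j+2$. Indeed, where the segment $[y,y']$ crosses the boundary of polygon $j+1$, the affine function would be at least $c_n\kappa^{j+1}$, with $c_n>0$ independent of $\kappa$. It would also be at most $\kappa^{j+2}$, which is impossible for small $\kappa$.

Consider the loop
$$0,\ X(e_1),\ X(\lambda^2e_1),\ \dots,\ X(\lambda^Je_1),\ 0.$$
Its two edges at $0$ are Delaunay, because $e_1$ is an extreme point and $u$ is minimal on ring $J$. For $\kappa=0$, the other edges join consecutive points of a circle at distance $O(n^{-2})$, while the points on other rays are at distance at least of order $1/n$. Their closed diametral balls contain no other sample point, and this persists for small $\kappa$. The loop is therefore Delaunay, and its length is at most $3$.

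In any chain bounded by this loop, the triangles containing $0$ give a path in the link of $0$ from ring $0$ to ring $J$. This path has at least $J$ distinct edges between consecutive rings. For each of them $|y-y'|\ge\frac12\sin(\pi/n)$, and the corresponding triangle has area at least $|y-y'|/8$. The total area is at least a constant times $n$. ∎
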